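# The Price of Permutation-Equivariance in Deterministic Auction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a symmetric valuation distribution, orbit averaging makes any auction permutation-equivariant without lowering its revenue or raising its expected regret. It does so by introducing lotteries. We determine how much revenue equivariance can cost when lotteries are unavailable. Consider $m$ items and any number of i.i.d. additive bidders, each with exchangeable, possibly correlated item values and an atomless value for the grand bundle. Among deterministic dominant strategy incentive compatible mechanisms, the worst-case ratio between the optimal revenue and the optimal equivariant revenue is $\exp(\Theta(\sqrt m))$. If allocation probabilities must be multiples of $1/L$, the ratio is $\exp(\Theta(\sqrt{Lm}))$ whenever $m/L$ exceeds an absolute constant. With two correlated bidders, the deterministic ratio can be $\exp(\Omega(m))$. Finally, for one bidder with exchangeable values in $[0,1]$, deterministic mechanisms come within $7m^{3/4}$ of the optimal randomized revenue, while deterministic equivariant mechanisms can lose $\Omega(m)$.

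## 1 Introduction

Optimal auction design asks how to sell items to bidders whose valuations are private. A mechanism maps bids to an allocation and payments. The auctioneer seeks the largest expected *revenue* subject to the *dominant strategy incentive compatible* (DSIC) condition, under which no bidder ever gains by misreporting.

Neural networks can learn approximately optimal mechanisms, with violations of DSIC measured by the *ex-post regret* [10]. Several architectures are *permutation-equivariant*: relabeling the bidders or items only relabels the outcome [17]. Qin, He, Shi, Huang and Tao [16] justify this choice. They prove that, for a symmetric valuation distribution, averaging a mechanism over all relabelings preserves its expected revenue and does not increase its expected regret. They also suggest averaging over fewer, possibly input-dependent, permutations to save computation.

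In this paper, we ask whether that theorem can be strengthened to preserve the form of the allocation. The average of a deterministic mechanism sells lotteries, and averaging a mechanism with coarse probabilities produces much finer ones. An auctioneer who must sell bundles outright, or whose mechanism has quantized outputs, would need a different symmetrization.

We show that every such symmetrization can lose almost all the revenue, and we determine the order of the loss.

**(1)** Suppose the bidders are additive and i.i.d., with exchangeable item values and an atomless bundle value. Requiring equivariance of a deterministic DSIC mechanism costs a factor $\exp(\Theta(\sqrt m))$ in the worst case, for every number of bidders. With probabilities in multiples of $1/L$ and $m/L$ large, the factor is $\exp(\Theta(\sqrt{Lm}))$. On the hard distributions, allowing regret raises our bound on the equivariant revenue only by the regret itself.

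**(2)** The upper bound fails without independence across bidders. A symmetric distribution with two correlated bidders gives a factor $\exp(\Omega(m))$ for deterministic mechanisms.

**(3)** For one bidder with exchangeable values in $[0,1]$, orbit averaging has an approximate converse. An asymmetric deterministic menu can replace any lottery menu at an additive loss of $O(m^{3/4})$. Requiring both determinism and equivariance can cost $\Omega(m)$.

The upper bound in **(1)** comes from a counting fact. A menu may contain $2^m$ bundles, but for a random ranking of the items, on average at most $e^{2\sqrt m}$ of them can be the unique best choice of a bidder with that ranking.

**Related works.** Symmetrization of randomized mechanisms is classical; see Daskalakis and Weinberg [8]. The closest work is by Babaioff, Nisan and Rubinstein [1], who point out that averaging destroys determinism. For one bidder, they show that symmetry is free for two i.i.d. items, has a small cost for three, and can cost a factor approaching $5/4$ for two exchangeable items. Hart and Nisan [12] bound the deterministic revenue by $2^m-1$ times the grand-bundle revenue, which is nearly tight for general distributions. To our knowledge, $5/4$ and $2^m-1$ were the best stated bounds on the ratio studied here.

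Symmetric deterministic mechanisms are also studied in [4, 5]. For one bidder with i.i.d. items, bundling is a constant-factor approximation [13], so our lower bound needs correlation among items. For a unit-demand bidder with exchangeable values, uniform pricing loses at most a logarithmic factor against item pricing [11]. Chen *et al.* [7] remove lotteries from Bayesian mechanisms by using the types of other bidders, which are unavailable in **(3)**.

Our proofs borrow geometrically spaced value scales [6, 12], Behrend's choice of lattice points on a sphere [3], Zaslavsky's method of counting regions [19], Ronen's lookahead auction [18], and the price discount attributed to Nisan in [2].

## 2 Notations and Preliminaries

**Auction.** There are $n$ additive bidders and $m$ items. Valuations $v$ and bids $b$ lie in $[0,1]^{n\times m}$, with rows $v_i$ and $b_i$. For a row $w$, the *bundle value* is $|w|=\sum_jw_j$. A mechanism $M=(g,p)$ consists of Borel allocation and payment rules satisfying
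$$g_{ij}(b)\ge0,\qquad \sum_i g_{ij}(b)\le 1,\qquad 0\le p_i(b)\le\langle g_i(b),b_i\rangle .$$
Bidder $i$ has utility $u_i(v_i,b)=\langle g_i(b),v_i\rangle-p_i(b)$ and ex-post regret
$$\mathrm{reg}_i(v)=\sup_{b_i}u_i(v_i,(b_i,v_{-i}))-u_i(v_i,v).$$
We write $\mathrm{rev}(M)=\mathbb E\sum_ip_i(v)$ and $\mathrm{reg}(M)=\mathbb E\sum_i\mathrm{reg}_i(v)$. The mechanism is DSIC if every $\mathrm{reg}_i$ vanishes identically.

A *menu* is a set of priced allocation vectors that includes the zero vector at price $0$. For a distribution $G$ of one row, the grand-bundle revenue is $\beta(G)=\sup_{x\ge0}x\,\mathbb P_{w\sim G}(|w|\ge x)$.

**Equivariant mechanism.** A mechanism is *equivariant* if
$$g(\sigma b\tau)=\sigma g(b)\tau\quad\text{and}\quad p(\sigma b\tau)=\sigma p(b)$$
for all bids $b$, bidder permutations $\sigma$ and item permutations $\tau$. It is *weakly item-symmetric* if these identities hold for $\sigma=\mathrm{id}$, all $\tau$, and all $b$ with pairwise distinct columns. Our lower bounds assume only the weak condition, so they do not rest on an inability to break ties. Our upper bound is achieved by an equivariant mechanism.

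**Precision.** For a positive integer $L$, a mechanism is *$L$-grained* if every $g_{ij}(b)$ lies in $\{0,1/L,\dots,1\}$. Deterministic means $1$-grained.

A *pattern* of a mechanism is a row $g_i(b)$, sorted in decreasing order, where $b$ has pairwise distinct columns. An $L$-grained mechanism has at most $\binom{m+L}{L}$ patterns.

**Definition 2.1 (Price of equivariance).** A prior is *admissible* if the rows $v_i$ are i.i.d., each row is exchangeable, and $|v_i|$ has no atoms. Let $\mathrm{Rev}_L$ be the supremum of the revenue over $L$-grained DSIC mechanisms, and let $\mathrm{Rev}^{\mathrm{eq}}_L$ be the supremum over those that are also equivariant. Define
$$\Gamma_L(n,m)=\sup_{\text{admissible priors}}\ \mathrm{Rev}_L/\mathrm{Rev}_L^{\mathrm{eq}} .$$

Admissible priors are invariant under bidder and item permutations. Without the restriction on precision, orbit averaging shows that the corresponding ratio is $1$.

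## 3 Theoretical Results

Section 3.1 determines the price of equivariance for independent bidders, and Section 3.2 treats correlated bidders. Section 3.3 studies additive losses. The proofs are in Appendix A.

### 3.1 The Price of Equivariance for Independent Bidders

**Theorem 3.1 (Price of equivariance).** *As $m/L\to\infty$, uniformly in $n\ge1$ and $L\ge1$,*
$$(\ln2-o(1))\sqrt{Lm}\ \le\ \ln\Gamma_L(n,m)\ \le\ (2+o(1))\sqrt{Lm}.$$
*In particular, $\Gamma_1(n,m)=\exp(\Theta(\sqrt m))$.*

#### 3.1.1 Lower Bound

The lower bound has an explicit form that also covers mechanisms with positive regret.

**Theorem 3.2 (Revenue and regret with few patterns).** *Let $n\ge1$, $1\le L\le m$ and $d=L\lfloor\sqrt{m/L}\rfloor$. There are an admissible prior and an $L$-grained DSIC mechanism $M^*$ of positive revenue such that every weakly item-symmetric mechanism $M$ with at most $R$ patterns satisfies*
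$$\mathrm{rev}(M)\le\mathrm{reg}(M)+\frac{32\,Lm\,(d+1)^7R}{2^d}\,\mathrm{rev}(M^*).$$

The mechanism $M^*$ divides the items into $d$ blocks and charges according to the quantity taken from each block. These quantities reveal information about $d$ separate value levels. A symmetric deterministic menu can condition only on the total quantity.

The theorem also limits cheaper forms of averaging, including input-dependent frames [15].

**Corollary 3.3 (Averaging few allocations).** *Fix $\gamma>0$ and take the prior and $M^*$ of Theorem 3.2 with $L=1$. Let $M$ be weakly item-symmetric. Suppose that at each bid profile with distinct columns, its allocation is the unweighted average of at most $k$ deterministic allocations, which may depend on the bids. If $\mathrm{rev}(M)-\mathrm{reg}(M)\ge\gamma\,\mathrm{rev}(M^*)$, then $k\ge(1-o(1))\sqrt m/\log_2m$ as $m\to\infty$.*

#### 3.1.2 Upper Bound

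A *chamber* is one of the $m!$ open sets $\{w\in\mathbb R^m:w_{j_1}<\dots<w_{j_m}\}$. Given prices $\pi$ on a finite set $Q\subset\mathbb R^m$, the *demand region* of $q\in Q$ is the set of $w\in\mathbb R^m$ at which $q$ uniquely maximizes $\langle w,q\rangle-\pi(q)$. Demand regions are open and convex.

**Lemma 3.4 (Demand regions in a random chamber).** *For any prices on any $Q\subseteq\{0,1/L,\dots,1\}^m$, the expected number of demand regions meeting a uniformly random chamber is at most*
$$\Lambda_L(m):=\sum_{k=0}^m\binom mk\frac{L^k}{k!}\ \le\ e^{2\sqrt{Lm}} .$$

The value $\Lambda_L(m)$ is attained when every item has its own increasing marginal prices and all $Lm$ of these prices are distinct. For $L=1$, it is the expected number of increasing subsequences of a random permutation [14].

**Theorem 3.5 (Guarantee of an equivariant mechanism).** *For every admissible prior, there is a deterministic, equivariant, DSIC mechanism $M_0$ that sells only the grand bundle and satisfies, for all $L\ge1$,*
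$$\mathrm{Rev}_L\le(\Lambda_L(m)+m)\,\mathrm{rev}(M_0).$$

For one bidder with an admissible prior, this reduces the factor $2^m-1$ of [12] to $e^{2\sqrt m}+m$.

### 3.2 The Price of Equivariance for Correlated Bidders

The averaging theorem of [16] needs only a symmetric joint distribution. In that generality, the deterministic price is larger.

**Theorem 3.6 (Two correlated bidders).** *Let $n=2$ and $m\ge100$. There are a prior invariant under bidder and item permutations and a deterministic DSIC mechanism $M^*$ of positive revenue such that every deterministic, weakly item-symmetric $M$ satisfies*
$$\mathrm{rev}(M)\le\mathrm{reg}(M)+C\,m^2\,10^{-m/100}\,\mathrm{rev}(M^*),$$
*where $C$ is an absolute constant.*

### 3.3 Asymmetry as a Substitute for Lotteries

As in [6, 12], the hard priors above use widely separated value scales, so their revenues are very small once values are normalized to $[0,1]$. The next theorem shows that the conflict also appears at the scale of the total value.

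**Theorem 3.7 (Additive losses).** *Let $n=1$, and let $\mathrm{Rev}$ be the supremum of the revenue over all DSIC mechanisms.*

*(i) Every exchangeable prior on $[0,1]^m$ satisfies $\mathrm{Rev}_1\ge\mathrm{Rev}-7m^{3/4}$.*

*(ii) If $3$ divides $m$, there is an exchangeable prior, supported on the permutations of two vectors, on which every deterministic, weakly item-symmetric DSIC mechanism earns at most $\mathrm{Rev}-5m/432$.*

Thus, for one bidder, equivariance alone costs nothing and determinism alone costs $o(1)$ per item. Together they can cost a constant per item.

## 4 Conclusion and future works

The guarantee that equivariance preserves revenue relies on lotteries. For admissible priors and large $m/L$, restricting probabilities to multiples of $1/L$ makes its worst-case price $\exp(\Theta(\sqrt{Lm}))$.

We have not determined the constant in the exponent, which our bounds place between $\ln2$ and $2$. The regime where $L$ is comparable to or larger than $m$ remains open, as does the best exponent in Theorem 3.7(i).

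## A Proofs

### A.1 Lemmas for the Lower Bounds

The first lemma builds the hard distribution. We use $r=1$ for Theorem 3.2 and larger $r$ for Theorem 3.6.

**Lemma A.1.** *Let $L,B,r$ be positive integers and $d=LB$. Suppose $[m]$ is partitioned into groups $J_1,\dots,J_r$, each of size at least $dB$. There are*

- *a distribution $G$ on $[0,1]^m$ with a density, invariant under permutations within groups, and*
- *an $L$-grained menu whose nonzero entries have positive prices,*

*such that a utility-maximizing bidder drawn from $G$ pays at least $K\beta(G)$ in expectation, where*
$$K=\frac{2^{rd}}{8rLm(d+1)^7}.$$

*Proof.* Inside each group $J_h$, fix disjoint blocks $I_{h1},\dots,I_{hd}$ of size $B$. For $\theta\in\{0,\dots,d\}^{r\times d}$, define
$$a_{hk}(\theta)=(d+1)k+\theta_{hk}.$$
These positive integers are strictly increasing in $k$ and at most $(d+1)^2-1$.

Let $C_\theta$ be the set of $q\in\{0,1/L,\dots,1\}^m$ that vanish outside the blocks and satisfy $L\sum_{j\in I_{hk}}q_j=\theta_{hk}$ for all $h,k$. These sets are pairwise disjoint.

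Draw independent uniform levels $\ell_j\in[d]$ and independent uniform noises $\xi_j\in[0,1/(4Lm)]$. For $j\in J_h$, put
$$y_j^\theta=a_{h\ell_j}(\theta),\qquad w_j^\theta=y_j^\theta+\xi_j .$$
The vector $w^\theta$ lies in $[0,(d+1)^2]^m$. Its law has a density and is invariant within groups.

**Step 1: Counting the vectors $\theta$ that fit the levels.** Let $N^>_{hk}$ and $N^=_{hk}$ count the items of $I_{hk}$ with level above $k$ and equal to $k$, respectively. Say that $\theta$ *fits* if
$$LN^>_{hk}\le\theta_{hk}\le L(N^>_{hk}+N^=_{hk})\quad\text{for all }h,k.$$
Exactly $\prod_{h,k}(1+LN^=_{hk})$ vectors fit. The counts $N^=_{hk}$ are independent, with mean $B/d=1/L$. Hence
$$\sum_\theta\mathbb P(\theta\text{ fits})=2^{rd}.$$

Discarding $\theta=0$ leaves at least half of this sum. The squared Euclidean norm $\|a(\theta)\|^2$ is a positive integer at most $r(d+1)^5$. So there are distinct nonzero vectors $\theta^1,\dots,\theta^T$ with a common value of $\|a(\theta^t)\|$ such that
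$$W:=\sum_{t=1}^T\mathbb P(\theta^t\text{ fits})\ge\frac{2^{rd}}{2r(d+1)^5}.\tag{1}$$

**Step 2: A fitting vector prefers its own allocations.** Suppose $\theta=\theta^t$ fits. Then some $q^*\in C_\theta$ has the following form in every block $I_{hk}$: it equals $1$ on items of level above $k$ and $0$ on items of level below $k$.

Let $\kappa=\theta^s$ with $s\ne t$, and let $q\in C_\kappa$. Each $j\in I_{hk}$ satisfies $(y^\theta_j-a_{hk}(\theta))(q_j-q_j^*)\le0$. Summing over the blocks gives
$$L\langle y^\theta,q-q^*\rangle\le\langle a(\theta),\kappa-\theta\rangle=\langle a(\theta),a(\kappa)-a(\theta)\rangle=-\tfrac12\|\kappa-\theta\|^2,$$
where the last equality uses the common norm. The quantity $\langle a(\theta),\kappa-\theta\rangle$ is therefore a negative integer, and so it is at most $-1$.

Also $\langle y^\theta,q^*\rangle\ge1/L$, since $\theta\ne0$. The noise changes each comparison by at most $1/(4L)$. Consequently,
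$$\langle w^\theta,q^*\rangle\ge\langle w^\theta,q\rangle+\frac3{4L}\qquad\text{for all }q\in\{0\}\cup\bigcup_{s\ne t}C_{\theta^s}.\tag{2}$$

**Step 3: Separating the scales.** Put $\lambda=2^{-T}(d+1)^{-2}$ and $Z=1-2^{-T}$. To sample from $G$, choose $t\in[T]$ with probability $2^{-t}/Z$ and output $\lambda2^tw^{\theta^t}$. The menu offers every vector of $C_{\theta^t}$ at price $\lambda2^t/(2L)$.

If $t$ is chosen and $\theta^t$ fits, then (2) shows that the bidder strictly prefers $q^*$ to every cheaper entry. Her expected payment is thus at least $\lambda W/(2LZ)$.

Given $t$, her bundle value is at most $c2^t$, where $c=\lambda m(d+1)^2$. For every $x>0$,
$$x\,\mathbb P(|w|\ge x)\le\frac xZ\sum_{t:\,c2^t\ge x}2^{-t}\le\frac{2c}Z.$$
The ratio of the expected payment to $\beta(G)$ is therefore at least $W/(4Lm(d+1)^2)$. By (1), this is at least $K$. ∎

The second lemma adapts the menu-size bound of [12] to orbits and regret. Call a row *tie-free* if its coordinates are distinct.

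**Lemma A.2.** *Let $H$ be a group of item permutations. Suppose a single-bidder mechanism satisfies $g(w\tau)=g(w)\tau$ and $p(w\tau)=p(w)$ for all $\tau\in H$ and all tie-free $w$. Suppose its allocations at tie-free bids lie in at most $R$ orbits of $H$. Then, for every distribution $G$ with a density,*
$$\mathbb E_G\,p\le\mathbb E_G\,\mathrm{reg}+R\beta(G).$$

*Proof.* For each orbit $O$ that occurs, let $c_O$ be the infimum of $p(w')$ over tie-free $w'$ with $g(w')\in O$.

Take tie-free $w,w'$ with allocations in $O$, and choose $\tau\in H$ with $g(w')\tau=g(w)$. By bidding $w'\tau$, type $w$ keeps her allocation and pays $p(w')$. Hence $p(w)\le\mathrm{reg}(w)+c_O$. Moreover, $c_O\le p(w)\le|w|$. Since $w\sim G$ is almost surely tie-free,
$$\mathbb E\,p\le\mathbb E\,\mathrm{reg}+\sum_Oc_O\,\mathbb P(|w|\ge c_O)\le\mathbb E\,\mathrm{reg}+R\beta(G).\qquad∎$$

### A.2 Proof of Theorem 3.2 and Corollary 3.3

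Apply Lemma A.1 with $r=1$ and $B=\lfloor\sqrt{m/L}\rfloor$, so that $dB\le m$. Write $\beta=\beta(G)>0$.

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{n-1}\ge1/2$ and $n\varepsilon m\le\beta$. Then choose $\delta\in(0,1)$ such that $m\delta\le n\varepsilon\beta/2$ and $m\delta$ is below every positive menu price.

Each bidder is independently *active* with probability $\varepsilon$, in which case her row is drawn from $G$. Otherwise her row is $(x,\dots,x)$, with $x$ uniform on $[0,\delta]$. This prior is admissible.

**Step 1: The asymmetric mechanism.** The mechanism $M^*$ gives bidder $i$ her best menu entry, with fixed tie-breaking, if $|b_k|\le m\delta$ for all $k\ne i$. Otherwise she receives and pays nothing.

Her options do not depend on her own bid, so $M^*$ is DSIC. A bidder with $|b_i|\le m\delta$ chooses the zero entry. Hence at most one bidder receives anything, and $M^*$ is feasible. By Lemma A.1,
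$$\mathrm{rev}(M^*)\ge n\varepsilon(1-\varepsilon)^{n-1}K\beta\ge n\varepsilon K\beta/2.$$

**Step 2: Weakly item-symmetric mechanisms.** In any mechanism $M$, the inactive bidders together pay at most $m\delta\le n\varepsilon\beta/2$. The event that at least two bidders are active contributes at most $mn^2\varepsilon^2/2\le n\varepsilon\beta/2$ to the revenue.

Now condition on $i$ being the only active bidder and on all the other rows. Those rows are fixed by every item permutation. Lemma A.2 therefore applies to bidder $i$ with $H=S_m$. Summing over $i$, and using that regrets are nonnegative, we obtain
$$\mathrm{rev}(M)\le\mathrm{reg}(M)+n\varepsilon(R+1)\beta\le\mathrm{reg}(M)+\frac{4R}K\,\mathrm{rev}(M^*).$$
This proves Theorem 3.2.

**Step 3: The corollary.** An average of $s$ deterministic allocations has entries in $\{0,1/s,\dots,1\}$. So $M$ has at most
$$\sum_{s=1}^k\binom{m+s}s\le\binom{m+k+1}k\le(m+2)^k$$
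patterns. Theorem 3.2 then gives $k\log_2(m+2)\ge\lfloor\sqrt m\rfloor-O(\log m)+\log_2\gamma$. ∎

### A.3 Proof of Lemma 3.4

Let $\mathcal F_m$ be the set of the $m!$ maps $f:[m]\to[m]$ with $f(j)\le j$ for all $j$. For such a map, define the subspace
$$X_f=\{w\in\mathbb R^m:w_j=w_{f(j)}\text{ for all }j\}.$$

**Step 1: Replacing chambers by subspaces.** For an open convex set $C\subseteq\mathbb R^m$, let $\mathrm{ch}(C)$ be the number of chambers it meets. We claim that
$$\mathrm{ch}(C)=\#\{f\in\mathcal F_m:C\cap X_f\ne\emptyset\}.\tag{3}$$
This is Zaslavsky's formula [19] for the hyperplanes $w_j=w_k$ inside a convex set; see also [9]. We include a direct proof.

The case $m=1$ is immediate. For $m\ge2$, let $C_m$ be the projection of $C$ onto the first $m-1$ coordinates. For $j<m$, let $C_j=\{y\in\mathbb R^{m-1}:(y,y_j)\in C\}$. All these sets are open and convex.

Fix a strict ordering of the first $m-1$ coordinates, and let $C'$ be the part of $C$ with this ordering. The last coordinate has $m$ possible positions, separated by the walls $w_m=w_j$. By convexity, $C'$ meets every wall between two positions that it realizes. By openness, it realizes both positions adjacent to any wall that it meets. So if $C'$ is nonempty, the number of positions it realizes is one more than the number of walls it meets.

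The set $C'$ is nonempty exactly when the ordering occurs in $C_m$. It meets wall $j$ exactly when the ordering occurs in $C_j$. Summing over the orderings gives $\mathrm{ch}(C)=\sum_{j=1}^m\mathrm{ch}(C_j)$.

Finally, $C$ meets $X_f$ exactly when $C_{f(m)}$ meets the subspace defined by the restriction of $f$ to $[m-1]$. Induction proves (3).

**Step 2: Counting the regions that meet a subspace.** The edges $\{j,f(j)\}$ partition $[m]$ into connected components. The subspace $X_f$ consists of the vectors that are constant on each component.

Suppose distinct $q,q'\in Q$ have the same coordinate sum on every component. Then their utility difference is constant on $X_f$, so at most one of their demand regions meets $X_f$. The sum on a component $Y$ has $L|Y|+1$ possible values. Hence at most $\prod_Y(L|Y|+1)$ demand regions meet $X_f$.

Applying (3) to each demand region bounds the expectation in the lemma by
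$$A_m=\frac1{m!}\sum_{f\in\mathcal F_m}\ \prod_{Y\text{ component of }f}(L|Y|+1).$$

**Step 3: Evaluating the sum.** In each component, the least element is fixed by $f$, and every other element maps to a smaller element of that component. A given partition therefore arises from exactly $\prod_Y(|Y|-1)!$ maps. With $A_0=1$, the exponential formula gives
$$\sum_{m\ge0}A_mz^m=\exp\Big(\sum_{s\ge1}\frac{Ls+1}sz^s\Big)=\frac{e^{Lz/(1-z)}}{1-z}=\sum_{k\ge0}\frac{L^k}{k!}\frac{z^k}{(1-z)^{k+1}}.$$
Extracting the coefficient of $z^m$ yields $A_m=\Lambda_L(m)$. Finally,
$$\Lambda_L(m)\le\sum_{k\ge0}\frac{(Lm)^k}{(k!)^2}\le\Big(\sum_{k\ge0}\frac{(Lm)^{k/2}}{k!}\Big)^2=e^{2\sqrt{Lm}}.\qquad∎$$

For separate items with distinct increasing marginal prices, each component $Y$ has $L|Y|$ distinct breakpoints. Step 2 is then exact, which gives the equality case stated after the lemma.

### A.4 Proof of Theorem 3.5

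Let $w$ be a row drawn from the prior, and put $\psi(x)=x\,\mathbb P(|w|\ge x)$. Since $|w|$ has no atoms, $\psi$ is continuous and vanishes for $x\ge m$.

**Step 1: One bidder.** We show that every $L$-grained, single-bidder DSIC mechanism $(g,p)$ satisfies
$$\mathbb E\big[p(w)\mathbf 1\{|w|>z\}\big]\le\Lambda_L(m)\max_{x\ge z}\psi(x)\qquad\text{for all }z\ge0.\tag{4}$$

Let $Q$ be the range of $g$. By DSIC, each $q\in Q$ has a well-defined price $\pi(q)$. List $Q$ in order of nonincreasing price, and let $\phi(w)$ be the first utility-maximizing entry for $w$. Since $g(w)$ also maximizes utility and that utility is nonnegative,
$$p(w)\le\pi(\phi(w))\le|w|.$$

Let $\alpha_q$ be the fraction of chambers whose closure contains a point $w\in[0,1]^m$ with $\phi(w)=q$. Choose one witness for each such pair of an entry and a chamber. Now increase the price of the $s$-th listed entry by $s\eta$. There are finitely many witnesses, so for small $\eta>0$ each witness has its entry as the unique maximizer. The perturbed demand region is open and meets the closure of the chamber, so it meets the chamber. Lemma 3.4 gives
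$$\sum_q\alpha_q\le\Lambda_L(m).$$

Fix $w$ and a chamber whose closure contains $w$. A uniformly random permutation $\tau$ maps this chamber to a uniformly random chamber. Hence $\mathbb P_\tau(\phi(w\tau)=q)\le\alpha_q$. The prior is exchangeable and $|w\tau|=|w|$, so
$$\mathbb E\big[p(w)\mathbf 1\{|w|>z\}\big]\le\sum_q\alpha_q\,\pi(q)\,\mathbb P\big(|w|\ge\max\{\pi(q),z\}\big).$$
This implies (4).

**Step 2: The equivariant mechanism.** We use the lookahead auction [18] for the grand bundle. Put $z_i=\max_{k\ne i}|b_k|$, with $z_1=0$ if $n=1$. Let $\rho(z)$ be the least maximizer of $\psi$ on $[z,m]$. The function $\rho$ is nondecreasing and hence Borel.

The mechanism $M_0$ sells all the items to bidder $i$ at price $\rho(z_i)$ if $|b_i|>\rho(z_i)$. At most one bidder meets this condition. The mechanism is deterministic, DSIC and equivariant.

Let $s_2$ be the second-highest bundle value, with $s_2=0$ if $n=1$. By independence and the absence of atoms,
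$$\mathrm{rev}(M_0)=\sum_i\mathbb E\max_{x\ge z_i}\psi(x)\ge\sum_i\mathbb E\,\psi(z_i)=\mathbb E\,s_2.$$

**Step 3: Comparing the revenues.** Consider any $L$-grained DSIC mechanism. Condition on $v_{-i}$, apply (4) with $z=z_i$, and sum over $i$. The expected total payment of bidders with $|v_i|>z_i$ is at most $\Lambda_L(m)\,\mathrm{rev}(M_0)$.

Every other bidder values each item at most $s_2$. By feasibility, these bidders together pay at most $ms_2$, whose expectation is at most $m\,\mathrm{rev}(M_0)$. ∎

### A.5 Proof of Theorem 3.1

Theorem 3.5 gives $\Gamma_L(n,m)\le e^{2\sqrt{Lm}}+m\le2e^{2\sqrt{Lm}}$.

For the lower bound, put $x=\sqrt{m/L}\ge1$, so that $Lx=\sqrt{Lm}$. In Theorem 3.2 we have $d\ge L(x-1)$ and $d+1\le2Lx$. An equivariant $L$-grained DSIC mechanism has zero regret and at most $\binom{m+L}L\le(e(1+x^2))^L$ patterns. Therefore
$$\ln\Gamma_L(n,m)\ge L(x-1)\ln2-L\ln\big(e(1+x^2)\big)-\ln\big(2^{12}(Lx)^9\big).$$
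As $x\to\infty$, the right side is $Lx(\ln2-o(1))$, uniformly in $L$ and $n$. ∎

### A.6 Proof of Theorem 3.6

Let $r=\lfloor m/100\rfloor$. Take $r-1$ groups of size $100$ and one group of size between $100$ and $199$. Apply Lemma A.1 with $L=1$ and $B=d=10$. This gives $K=1024^r/(8\cdot11^7rm)$. Write $\beta=\beta(G)$.

Choose $\delta\in(0,1)$ such that $m\delta$ is below $\beta$ and below every positive menu price. Define a row $z$ by $z_j=\delta h/r$ for $j\in J_h$. To sample the prior, draw $w\sim G$, form the matrix with rows $w$ and $z$, and permute its rows and columns uniformly at random.

**Step 1: The asymmetric mechanism.** For each rearrangement $z'$ of $z$, fix a permutation $\tau_{z'}$ with $z\tau_{z'}=z'$. If one bidder bids $z'$, then $M^*$ offers the other bidder the menu relabeled by $\tau_{z'}$. A bidder whose opponent does not bid a rearrangement of $z$ is offered nothing.

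This mechanism is DSIC. It is feasible because a bidder who bids a rearrangement of $z$ buys nothing.

If $z\tau=z'$, then $\tau\tau_{z'}^{-1}$ preserves each group. Thus $w\tau$ has the same law as $w\tau_{z'}$, and $\mathrm{rev}(M^*)\ge K\beta$.

**Step 2: Weakly item-symmetric mechanisms.** Condition on the row and column permutations. Let $H$ be the stabilizer of the permuted row $z$. It has $\prod_h(|J_h|+1)\le2\cdot101^r$ orbits on $\{0,1\}^m$.

Apply Lemma A.2 to the bidder holding the permuted row $w$. The other bidder pays at most $m\delta\le\beta$. Averaging over the permutations gives
$$\mathrm{rev}(M)-\mathrm{reg}(M)\le3\cdot101^r\beta\le24\cdot11^7\,rm\,10^{-r}\,\mathrm{rev}(M^*).$$
Since $m/100-1<r\le m/100$, the theorem follows. ∎

### A.7 Proof of Theorem 3.7

*Proof of (i).* Take any DSIC mechanism. Its average over item permutations is DSIC and has the same revenue, so we may assume that the mechanism $(g,p)$ is equivariant.

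For $q\in[0,1]^m$, let $P_q(k)$ be the sum of its $k$ largest entries. With $A_t=\{j:w_j>t\}$, the best rearrangement of $q$ has value
$$h_q(w):=\max_\tau\langle q\tau,w\rangle=\int_0^1P_q(|A_t|)\,dt.$$

**Step 1: Replacing a lottery by a choice among bundles.** For $0\le j\le m$, define
$$c_j=\max_{0\le k\le m}\big(P_q(k)-k(1-j/m)\big).$$
Then $0=c_0\le\dots\le c_m$. We claim that
$$P_q(k)\le\min_j\big(c_j+k(1-j/m)\big)\le P_q(k)+1.\tag{5}$$
The first inequality follows from the definition. For the second, the concave sequence $P_q$ has a supergradient $s\in[0,1]$ at $k$. Choose $j$ with $|1-j/m-s|\le1/m$. Then $P_q(k')-(k'-k)(1-j/m)\le P_q(k)+1$ for every $k'$, as required.

Let $\mathcal S_q$ be the family of bundles $S$ with $|S\cap[j]|\le\lceil c_j\rceil$ for all $j$. Capacity constraints on nested sets define a matroid. Its rank function is
$$\mathrm{rk}(A)=\min_{0\le j\le m}\big(\lceil c_j\rceil+|A\setminus[j]|\big).$$
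Indeed, every term is an upper bound. To attain one, scan $A$ in increasing order, accept each item whenever the constraints allow, and take $j$ to be the last rejected item, or $0$ if there is none.

Put $\Delta(A)=\max_j\big||A\cap[j]|-j|A|/m\big|$. By (5), $|\mathrm{rk}(A)-P_q(|A|)|\le2+\Delta(A)$. Write $w(S)=\sum_{j\in S}w_j$. The matroid greedy algorithm gives $\max_{S\in\mathcal S_q}w(S)=\int_0^1\mathrm{rk}(A_t)\,dt$. Therefore
$$\Big|\max_{S\in\mathcal S_q}w(S)-h_q(w)\Big|\le e(w):=2+\int_0^1\Delta(A_t)\,dt.\tag{6}$$
The error $e(w)$ does not depend on $q$.

**Step 2: Bounding the error.** By exchangeability, $A_t$ is uniformly distributed given its size $k$. Put $X_j=|A_t\cap[j]|-jk/m$ and $l=\lfloor m/2\rfloor$.

The proportion of the items after $j$ that lie in $A_t$ is a martingale for $j<m$, and it equals $k/m-X_j/(m-j)$. Also $\mathbb EX_l^2\le l/4$, by the hypergeometric variance formula. Doob's $L^2$ inequality gives
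$$\mathbb E\max_{j\le l}|X_j|\le\frac{2m}{m-l}\sqrt{l/4}\le\sqrt{2m}.$$
Reversing the order of the items gives the same bound for $j\ge m-l$. Hence $\mathbb E\,e(w)\le2+2\sqrt{2m}\le5\sqrt m$.

**Step 3: Discounting the prices.** Fix $\eta\in(0,1)$. Offer every bundle $S$ that belongs to some $\mathcal S_{g(b)}$ at price
$$\pi(S)=(1-\eta)\inf\{p(b):S\in\mathcal S_{g(b)}\}.$$
The empty bundle has price $0$, since $p(0)=0$. This finite menu defines a deterministic DSIC mechanism.

Let $u(w)$ be the truthful utility in the original mechanism. Equivariance and DSIC imply $h_{g(b)}(w)-p(b)\le u(w)$ for every $b$.

Suppose type $w$ chooses $S$ from the new menu. By (6), the best bundle in $\mathcal S_{g(w)}$ guarantees
$$w(S)-\pi(S)\ge u(w)-e(w)+\eta\,p(w).$$
For any $b$ with $S\in\mathcal S_{g(b)}$, (6) also gives $w(S)\le u(w)+p(b)+e(w)$. Taking the infimum over $b$ yields
$$w(S)-\pi(S)\le u(w)+e(w)+\frac\eta{1-\eta}\,\pi(S).$$
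Together these imply $\pi(S)\ge(1-\eta)(p(w)-2e(w)/\eta)$. The expected revenue therefore falls by at most $\eta m+10\sqrt m/\eta$.

For $m>100$, take $\eta=\sqrt{10}\,m^{-1/4}$. The loss is then at most $2\sqrt{10}\,m^{3/4}\le7m^{3/4}$. For $m\le100$, the claim follows from $\mathrm{Rev}\le m\le7m^{3/4}$. ∎

*Proof of (ii).* There are two equally likely types, and the coordinates of each are permuted uniformly at random.

- Type I values one third of the items at $1$ and the rest at $1/6$.
- Type II values two thirds of the items at $5/6$ and the rest at $0$.

Measure quantities in units of $m/3$ and money in units of $m/18$. The best bundle of size $x\in[0,3]$ is worth
$$\Phi_1(x)=\min\{6x,5+x\}\quad\text{and}\quad\Phi_2(x)=\min\{5x,10\}$$
to types I and II, respectively.

**Step 1: A menu with lotteries.** Offer the grand bundle at price $10$. At price $20/3$, offer any chosen third of the items with certainty, together with each remaining item with probability $1/3$.

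The best lottery is worth exactly $20/3$ to both types. The grand bundle is worth $8$ to type I and $10$ to type II. Breaking ties toward higher payments gives revenue $25/3$.

**Step 2: Deterministic symmetric mechanisms.** In a DSIC mechanism, the truthful utility $u$ is continuous. Weak item-symmetry makes $u$ permutation-invariant on tie-free rows, and hence everywhere.

Suppose a row of type I receives a bundle $S$ of size $x$ and pays $p$. Then $p\le\Phi_1(x)$. Every row $w'$ of type II satisfies $u(w')=u(w'\tau)\ge(w'\tau)(S)-p$ for all $\tau$. Its payment $p'$ is therefore at most $10-\max\{0,\Phi_2(x)-p\}$. It follows that
$$p+p'\le10+\min\{\Phi_1(x),\,2\Phi_1(x)-\Phi_2(x)\}\le10+\tfrac{25}4.$$
For the last inequality, use $\Phi_1(x)\le25/4$ on $[0,5/4]$. The second term in the minimum equals $10-3x$ on $[5/4,2]$ and $2x$ on $[2,3]$.

The bound holds for every pair of rows of the two types, so the revenue is at most $65/8$. In the original units, the loss is at least $(25/3-65/8)\,m/18=5m/432$. ∎
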